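# The number of message parts needed for the GDOF of K-user MIMO Gaussian interference channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds on the number of parts into which messages must be split in the $K$-user $M\times N$ multiple-input multiple-output (MIMO) Gaussian interference channel (GIC). We assume $(K-1)M\le N<KM$, generic channel matrices, and cross links no stronger than the direct links. Each part is carried by an independent Gaussian codebook, with arbitrary covariances, symbol extension, time sharing and decoding. Bae, Lee and Kang used three parts for three users and predicted that $K$ parts achieve the generalized degrees of freedom (GDOF) in general. We show that $K$ cannot be lowered. For every $K\ge3$, their cyclic model has an open set of link exponents on which $K$ parts achieve the GDOF and $K-1$ parts do not. On this set the GDOF is found in closed form and has at least $2^{K-3}$ affine pieces. For $K=3$ it is smaller than their formula, which we correct. With $L\ge4$ parts and $D=KM-N$, the worst loss in sum GDOF over cyclic channels with any number of users lies between $D/(40L+20)$ and $2D\ln(L-1)/(L-1)$. Without cyclic symmetry, $o(K)$ parts can be asymptotically no better than zero forcing, while $K$ parts remove almost the whole effect of interference.

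## I. Introduction

Message splitting is the standard way of coding for an interference channel. Han and Kobayashi (HK) [2] divide each message into a common part and a private part. Etkin, Tse and Wang [3] showed that these two parts achieve the GDOF of the 2-user GIC. The reason is visible in the deterministic model of El Gamal and Costa [4], where a receiver that knows its own signal can recover the interference.

With more users this property survives if $N\ge(K-1)M$. Two parts are then still enough when a transmitter disturbs all unintended receivers equally. Gou and Jafar [5] proved this for the symmetric single-input channel, and Kiamari and Avestimehr [6] for a $K$-user deterministic model.

Unequal cross links suggest more parts. Multi-layer schemes were used for the one-to-many channel in [7] and for an asymmetric single-antenna channel in [8]. Bae, Lee and Kang [1] introduced a *partially asymmetric* 3-user MIMO GIC with cyclic link strengths and gave a three-part scheme for it. They state without proof that two parts would fail, and they predict that $K$ parts suffice for $K$ users. This leaves open whether a better choice of powers, beams or decoders could do with fewer parts.

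The closest lower bound known to us is that of Zhao *et al.* [9]. They find the minimum number of messages in a 2-user deterministic model under successive decoding. There the need for many messages comes from the decoder, and it disappears under joint decoding. The bounds below hold for every decoder.

We assume generic matrices, $(K-1)M\le N<KM$, and cross links no stronger than the direct links. For parts carried by independent Gaussian codebooks, we obtain the following.

- For every $K\ge3$, exactly $K$ parts are needed on an open set of partially asymmetric channels (Theorem 5).
- The 3-user formula in [1, Theorem 4] misses one bound and is too large on an open triangle of exponents. We give the correct formula (Theorem 6).
- For partially asymmetric channels, the worst loss in sum GDOF with $L$ parts is of order $1/L$ up to a logarithmic factor, uniformly in $K$. For general exponents, a number of parts proportional to $K$ can be needed to obtain any fixed fraction of the gain over zero forcing (Theorem 7).

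The proofs follow the mutual information of each codebook as a function of the signal-to-noise ratio (SNR). For superposition codes this function has one phase transition per layer, as studied in [10], [11]. We show that reliable communication forces the functions of the $K$ users to solve a covering problem. We then construct channels on which good solutions must have many transitions.

Section II defines the channel and the class of schemes. Section III studies the covering problem, which serves as our deterministic model. Section IV carries the results over to the GIC, and Section V concludes.

*Notation:* $|A|$ is the determinant of a matrix or the size of a set. $\|\mu\|$ is the total mass of a measure, and $[\,\cdot\,]$ is the indicator of a condition. Logarithms are to base 2 unless written $\ln$.

## II. Channel model and preliminaries

Users are indexed by $\mathbb Z_K$, with $K\ge3$. Receiver $i$ observes

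$$\underline y_i=\sum_j\rho^{\alpha_{ji}/2}H_{ji}\underline x_j+\underline n_i,\qquad \underline n_i\sim\mathcal{CN}(0,I),\tag{1}$$

where $\alpha_{ii}=1$ and $0<\alpha_{ji}\le1$. Each input has average power at most $M$. The exponents refer to received power, as in the rate calculations of [1].

Throughout, $(K-1)M\le N<KM$ and $D=KM-N$, so $1\le D\le M$. The $N\times M$ matrices $H_{ji}$ are fixed and *generic*: for each $i$, any $N$ columns of $[H_{0i}\cdots H_{K-1,i}]$ are linearly independent.

The channel is *partially asymmetric*, or cyclic, if $\alpha_{ji}=\alpha_{i-j}$ with

$$1=\alpha_0>\alpha_1>\dots>\alpha_{K-1}=:\beta .$$

For $K=3$ this is the model of [1] with $\alpha_1<1$. The sum GDOF $d_\Sigma$ and the symmetric GDOF $d_{sym}$ are the limits of the sum capacity and the symmetric capacity divided by $\log\rho$.

An *$L$-part scheme* is defined as follows.

- A symbol extension $T\ge1$ is chosen, and each message is split into at most $L$ independent parts.
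- Part $l$ of user $j$ has its own independent random codebook. The codewords consist of i.i.d. $\mathcal{CN}(0,Q_{jl})$ blocks of $T$ channel uses, where $Q_{jl}$ is any $TM\times TM$ covariance and $\sum_l \mathrm{Tr}\,Q_{jl}\le TM$.
- Each transmitter sends the sum of its codewords.
- Receivers know all codebooks and may use any decoder. The error probability, averaged over codebooks, must vanish.

All parameters may depend on the user and on $\rho$. Let $d_\Sigma^{(L)}$ be the limit superior of the best sum rate of such schemes divided by $\log\rho$. Time sharing among $L$-part schemes does not increase it. The Gaussian schemes of [1], [3], [5] belong to this class.

If one transmitter turns off $D$ antennas, every receiver can zero-force. Hence

$$N\le d_\Sigma^{(1)}\le d_\Sigma^{(L)}\le d_\Sigma\le KM=N+D.\tag{2}$$

## III. Deterministic modeling

We describe a signal by a continuum of levels, as in [9]. Level $z\in[0,1)$ stands for transmit power $\rho^{z-1}$. Receiver $i$ sees the levels of user $j$ above $\delta_{ji}=1-\alpha_{ji}$. Put $\beta_i=\min_j\alpha_{ji}$.

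For $u\le\beta_i$, the lowest $u$ levels at receiver $i$ are offered $KMu$ units of information but have room for $Nu$. The users must therefore leave $Du$ units unused. This motivates the following definition, which is justified in Section IV.

A *cover* is a tuple $(\mu_j)$ of finite nonnegative measures on $[0,1)$ such that

$$F_i(u):=\sum_j\mu_j\big([\delta_{ji},\delta_{ji}+u)\big)\ge u\qquad\text{for all } i\text{ and }0\le u\le\beta_i.\tag{3}$$

Its *cost* is $\sum_j\|\mu_j\|$. Let $P^*$ be the least cost.

Moving each unit of $\mu_j$ down to the nearest point of $\{\delta_{ji}:i\in\mathbb Z_K\}$ preserves (3). Thus $P^*$ is the value of a finite linear program. It is attained by a cover in which each $\mu_j$ is supported on $0$ and at most $K-1$ other points.

A cover is *$L$-simple* if each $\mu_j$ has a density and *breakpoints* $0\le b_1\le\dots\le b_L\le b_{L+1}=1$ with two properties:

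- the density is a positive constant on $(0,b_1)$;
- the density is nondecreasing on each $(b_l,b_{l+1})$.

We will see that $L$-part schemes produce $L$-simple covers.

In the partially asymmetric case, put $\delta_k=1-\alpha_k$ and

$$\kappa(z,u)=\big|\{k\in\{0,\dots,K-1\}:\delta_k\le z<\delta_k+u\}\big|.\tag{4}$$

Then $\sum_iF_i(u)=\sum_j\int\kappa(z,u)\,d\mu_j(z)$. Averaging over cyclic shifts shows that some optimal cover is *symmetric*, meaning that all $\mu_j$ equal one measure $\mu$. For a symmetric cover, every $F_i$ equals $F(u)=\int\kappa(z,u)\,d\mu(z)$.

### A. Case of nearly equally spaced exponents

Let $g=3/(6K-8)$ and $\alpha_k^*=(2K-2-k)g$ for $1\le k\le K-1$. For exponents near $\alpha^*$, define

$$u_t=\min_{1\le k\le K-1-t}(\alpha_k-\alpha_{k+t}),\quad w_t=2^{-t-1}\quad(1\le t\le K-2),$$

$$u_{K-1}=\beta,\quad w_{K-1}=2^{1-K}.$$

**Theorem 1.** *There is an open neighborhood $\mathcal U_K$ of $\alpha^*$ on which the partially asymmetric model has the following properties.*

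*(a) $P^*=K\sum_{t=1}^{K-1}w_tu_t$.*

*(b) In every optimal cover, at least half of the measures $\mu_j$, and all of them if $K$ is odd, give positive mass to each interval $[\delta_s,u_s)$, $1\le s\le K-1$, and no mass elsewhere. No optimal cover is $(K-1)$-simple.*

*(c) The function in (a) has at least $2^{K-3}$ distinct affine pieces.*

*Proof.* At $\alpha^*$ we have $\delta_k=(k-\frac23)g$ for $k\ge1$, and $u_t=tg$. Put $\delta_K=1$. We take $\mathcal U_K$ small enough to preserve the strict inequalities used below, among them $\delta_s<u_s<\delta_{s+1}$.

For $1\le s,t\le K-1$, the set of indices counted by $\kappa(\delta_s,u_t)$ is

$$J(s,t)=\begin{cases}\{s-t+1,\dots,s\},&t<s,\\ \{0,\dots,s\},&t\ge s.\end{cases}\tag{5}$$

Indeed, an index $1\le k\le s-t$ is excluded by the definition of $u_t$. All the other comparisons are strict at $\alpha^*$. With $u_0=0$ and $J(s,0)=\emptyset$, it follows that

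$$J(s,t)\setminus J(s,t-1)=\begin{cases}\{s-t+1\},&s>t,\\ \{0,1\},&s=t,\\ \emptyset,&s<t.\end{cases}\tag{6}$$

Suppose that complex numbers $\omega$ and $y_s$ satisfy $\sum_s y_s\sum_{k\in J(s,t)}\omega^k=0$ for every $t$. Subtracting consecutive equations and using (6) gives the triangular system

$$(1+\omega)y_t+\sum_{s>t}\omega^{s-t+1}y_s=0,\qquad1\le t\le K-1.\tag{7}$$

If $\omega\ne-1$, all $y_s$ vanish. If $\omega=-1$, the equations $t=K-2,\dots,1$ give $y_{K-1}=\dots=y_2=0$.

**1) Achievability.** By (7) with $\omega=1$, the system

$$\sum_s|J(s,t)|\,x_s=u_t,\qquad1\le t\le K-1,\tag{8}$$

has a unique solution, which is continuous in the exponents. At $\alpha^*$ the solution is $x_s=2^{s-K}g$, because

$$\sum_{s=1}^t(s+1)2^s+t\sum_{s=t+1}^{K-1}2^s=t\,2^{t+1}+t(2^K-2^{t+1})=t\,2^K.$$

So all $x_s$ are positive in $\mathcal U_K$. Let every user place mass $x_s$ at $\delta_s$. Then $F(u_t)=u_t$.

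We check (3) on $(u_{t-1},u_t]$. By (6), $F$ has two kinds of jumps in $[u_{t-1},u_t)$. There is a group of jumps at $\delta_s-\delta_{s-t+1}$ for $s\ge t$, all close to $(t-1)g$, and the first of them is exactly at $u_{t-1}$. There is also one later jump of size $x_t$ at $\delta_t$.

- Up to the last jump of the group, $F(u)\ge u_{t-1}+\min_sx_s>u$, provided that $\mathcal U_K$ is small.
- From there up to $\delta_t$, $F(u)=u_t-x_t>\delta_t$. At $\alpha^*$ this follows from $x_t\le g/2$.
- After $\delta_t$, $F(u)=u_t$.

Hence we have a cover.

**2) Converse.** Let $\Psi(z)=\sum_tw_t\kappa(z,u_t)$. The weights satisfy $\sum_tw_t=\frac12$, and $w_s=\sum_{t>s}w_t$ for $s\le K-2$. By (5),

$$\Psi(\delta_1)=1,\qquad\Psi(\delta_{s+1})-\Psi(\delta_s)=\sum_{t>s}w_t-w_s=0\quad(s\le K-2).$$

For $z\in[\delta_s,\delta_{s+1})$ with $s\ge1$, the indices counted by $\kappa(z,u_t)$ form a subset of $J(s,t)$. Thus $\Psi\le1$ there. On $[0,\delta_1)$ we have $\Psi\le\frac12$. Every cover therefore satisfies

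$$K\sum_tw_tu_t\le\sum_{i,t}w_tF_i(u_t)=\sum_j\int\Psi\,d\mu_j\le\sum_j\|\mu_j\|.\tag{9}$$

Both inequalities are equalities for the cover above. This proves (a).

**3) Optimal covers.** Equality in (9) forces $F_i(u_t)=u_t$ for all $i$ and $t$. It also forces each $\mu_j$ to be carried by $\{\Psi=1\}$.

A point $z\in[\delta_s,\delta_{s+1})$ has $\Psi(z)=1$ only if, for every $t$, the counted set is all of $J(s,t)$. Since $0\in J(s,s)$, this requires $z<u_s$. So $\mu_j$ is carried by the intervals $[\delta_s,u_s)$. Its masses $x_{js}$ on these intervals satisfy

$$\sum_s\sum_{k\in J(s,t)}x_{i-k,s}=u_t\qquad\text{for all }i,t.$$

Subtract (8) and take the Fourier transform over $\mathbb Z_K$. For each $K$th root of unity $\omega$, the numbers $y_s=\sum_j\omega^j(x_{js}-x_s)$ satisfy (7). Hence $x_{js}=x_s$ for $s\ge2$. Also $x_{j1}=x_1+(-1)^jc$ for some real $c$, with $c=0$ if $K$ is odd. This proves the first claim of (b).

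Take a user with all $x_{js}>0$, and suppose that the cover is $L$-simple. Since $\mu_j$ vanishes on $[0,\delta_1)$, we have $b_1=0$. On each of the $K-1$ intervals $(\delta_s,\delta_{s+1})$, the density has positive integral and vanishes near the upper end. It is therefore not nondecreasing there, and the interval contains a breakpoint. Thus $L\ge K$.

**4) Affine pieces.** Use the coordinates $\beta$ and $\gamma_k=\alpha_k-\alpha_{k+1}$, $1\le k\le K-2$. There are $2^{K-3}$ chains of integer intervals

$$I_1\subset\dots\subset I_{K-2}=\{1,\dots,K-2\},\qquad|I_t|=t.$$

For each chain, consider the nonempty open subset of $\mathcal U_K$ on which the $\gamma_k$ increase strictly in the order in which their indices enter the chain. On this subset, $u_t=\sum_{k\in I_t}\gamma_k$. The coefficient of $\gamma_k$ in $P^*/K$ is then $\sum_{t:k\in I_t}w_t$. These coefficients determine the chain, which proves (c). ∎

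The geometric masses $2^{s-K}g$ resemble the optimal randomized strategy for ski rental [12].

### B. Case of $K=3$

**Theorem 2.** *For $1>\alpha_1>\alpha_2>0$, we have $P^*=3p$, where*

$$p=\max\Big\{\min(\alpha_2,\alpha_1-\alpha_2,1-\alpha_1),\ \frac{\min(\alpha_2,1-\alpha_2)}2,\ \frac{\alpha_2}3,\ \frac{\min(\alpha_1,2\alpha_2)}4\Big\}.\tag{10}$$

*If $\alpha_2\le\frac12$, some optimal cover has one atom per user.*

*Proof.* Put $a=\alpha_1-\alpha_2$, $b=1-\alpha_1$ and $\bar v=\min(v,\beta)$. It suffices to consider symmetric covers with atoms at $\delta_0,\delta_1,\delta_2$. Mass at $\delta_0$ is counted only once, so it can be moved to $\delta_2$. With mass $x$ at $\delta_2$ and mass $y$ at $\delta_1$,

$$F(u)=x\big(1+[u>a]+[u>a+b]\big)+y\big(1+[u>b]\big).$$

If $a\le b$, the mass $y$ can also be moved to $\delta_2$. The least feasible $x$ is then $\max\{\bar a,\overline{a+b}/2,\beta/3\}$. The last term of (10) equals $(\bar a+\beta)/4$. It is a convex combination of $\bar a$ and $\beta/3$, so it does not change this maximum.

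If $a>b$, then (3) is equivalent to

$$x+y\ge\bar b,\qquad x+2y\ge\bar a,\qquad2x+2y\ge\overline{a+b},\qquad3x+2y\ge\beta.$$

With $p=x+y$, the second and fourth conditions read $\bar a-p\le y\le3p-\beta$. A solution with $0\le y\le p$ exists exactly when

$$p\ge\max\big\{\bar b,\ \overline{a+b}/2,\ \beta/3,\ (\bar a+\beta)/4\big\}.$$

This gives (10). If $\alpha_2\le\frac12$, then $p\ge\beta/2$, and we may take $y=p$. ∎

### C. Case of a limited number of parts

**Theorem 3.**

*(a) Let $L\ge4$ and $\epsilon=\ln(L-1)/(L-1)$. Every partially asymmetric model has a symmetric cover with at most $L-1$ atoms per user and cost at most $P^*/(1-\epsilon)^2$.*

*(b) Let $L\ge1$, and let $K\ge30L+18$ be divisible by 3. There is a partially asymmetric model in which every $L$-simple cover costs at least $P^*+1/(40L+20)$.*

*(c) Let $1\le L\le K$. There are exponents $\alpha_{ji}$, not necessarily cyclic, for which $P^*\le3\sqrt{L/K}$ and every $L$-simple cover costs at least $1-4\sqrt{L/K}$.*

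*Proof of (a).* Put $m=L-1$ and $v_t=(1-\epsilon)^t\beta$. Then $v_m\le\beta/m\le\epsilon\beta$.

Minimize $\|\mu\|$ over measures on $\{\delta_k\}$, subject only to the $m$ constraints $F(v_t)\ge v_t$, $1\le t\le m$. A basic optimal solution has at most $m$ atoms and mass at most $P^*/K$. Since $F$ is nondecreasing, $F(u)\ge(1-\epsilon)u$ on $[v_m,\beta]$.

Small values of $u$ are handled by a shift, as in the rising sun lemma. The function $F(u)-(1-\epsilon)u$ is lower semicontinuous and vanishes at $0$. Its minimum on $[0,\beta]$ is therefore attained at some $\tau\le v_m$.

Move all atoms down by $\tau$, and discard those that become negative. We have

$$\kappa(z-\tau,u)=\kappa(z,u+\tau)-\kappa(z,\tau),$$

so the new function is $F(u+\tau)-F(\tau)$. It is at least $(1-\epsilon)u$ for $u\le\beta-\tau$. By monotonicity and $\tau\le\epsilon\beta$, it is at least $(1-\epsilon)^2u$ for all $u\le\beta$. Dividing the masses by $(1-\epsilon)^2$ gives the required cover. ∎

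*Proof of (b).* Write $K=3m$. For $1\le c\le m$, put

$$s_c=1+\frac{c-1/2}{m},\qquad q_c=4-s_1+6(c-1).$$

Measure levels and masses in units of $\lambda=1/(q_m+3)$, and note that $\lambda>1/(2K)$. Let the points $\delta_k$ be, in increasing order,

$$q_c-(4-s_c),\qquad q_c-s_c,\qquad q_c\qquad(1\le c\le m).$$

The lowest point is $0$, and $\beta=3$ in these units. Different triples are more than 3 apart. Hence, for $0<u\le3$,

$$\kappa(q_c,u)=1+[u>s_c]+[u>4-s_c].$$

Moreover, $\kappa(z,3)\le3$ everywhere, and $\kappa(z,3)\le2$ outside the intervals $G_c=[q_c,q_c+1)$.

**1) Achievability.** The numbers $s_c$ and $4-s_c$ together form the grid $1+(r-\frac12)/m$, $1\le r\le2m$. Thus

$$\sum_c\kappa(q_c,u)\ge\max\{m,\ mu-\tfrac12\}\ge(m-\tfrac12)u.$$

Placing mass $1/(m-\frac12)$ at every $q_c$ gives a symmetric cover. Its cost is $K\big(1+\frac1{2m-1}\big)$.

**2) Converse.** Fix an $L$-simple cover, which need not be symmetric. Call a pair $(j,c)$ *marked* if $\mu_j$ has a breakpoint in $(q_c,q_c+2)$. There are at most $KL$ marked pairs. Let $X$ be the sum of $\mu_j(G_c)$ over the marked pairs, and let $Y$ be all the remaining mass.

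For an unmarked pair, monotonicity of the density gives $\mu_j(G_c)\le\mu_j([q_c+1,q_c+2))$. So at most half of $Y$ lies in the sets $G_c$. If $Y_i$ denotes the contribution of the remaining mass to $F_i(3)$, then $\sum_iY_i\le\frac52Y$.

Move the marked mass in each $G_c$ down to $q_c$, which can only increase $F_i$. Let $\Phi_i(u)$ be its contribution to $F_i(u)$ after the move. Then $\Phi_i(u)+Y_i\ge u$ on $(0,3]$. Summing over $i$ at $u=3$ gives

$$3X+\tfrac52Y\ge3K.\tag{11}$$

The step function $\Phi_i$ has some number $n_i$ of jumps in $(1,3)$. Each marked pair creates two such jumps in total, so $\sum_in_i\le2KL$.

On a step of length $\ell$, a constant that dominates $u$ has excess integral at least $\ell^2/2$. The $n_i+1$ steps have total length 2. Therefore

$$\int_1^3(\Phi_i(u)+Y_i)\,du\ge4+\frac2{n_i+1}.$$

For every $c$ we have $\int_1^3\kappa(q_c,u)\,du=4$. Summing over $i$ and applying Jensen's inequality gives

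$$4X+5Y\ge4K+\frac{2K}{2L+1}.\tag{12}$$

Twice (11) plus (12) yields $X+Y\ge K\big(1+\frac1{10L+5}\big)$. Since $m\ge10L+6$, the excess over $P^*$ in the original units is at least

$$\lambda K\Big(\frac1{10L+5}-\frac1{2m-1}\Big)\ge\frac1{40L+20}.\qquad∎$$

*Proof of (c).* Let $q=\lceil\sqrt{K/L}\rceil$. Put $\delta_{ji}=((i-j)\bmod K)/K$, except that

$$\delta_{0i}=q\lfloor i/q\rfloor/K\qquad(0\le i\le K-2).$$

Every $\beta_i$ equals $1/K$, through the link from user $i+1$.

User 0 alone gives a cover by placing mass $1/K$ at each distinct value of $\delta_{0i}$. Hence $P^*\le1/q+2/K\le3\sqrt{L/K}$.

Now take an $L$-simple cover. Consider the blocks $B_c=[cq/K,(c+1)q/K)$ for $0\le c<m=\lfloor(K-1)/q\rfloor$. At least $m-L$ of them contain no breakpoint of $\mu_0$ in their interior.

For such a block, add (3) at $u=1/K$ over the $q$ receivers $cq\le i<(c+1)q$. User 0 contributes $q$ times the mass of the lowest $q$th of $B_c$. By monotonicity, this is at most $\mu_0(B_c)$. For each other user, the intervals counted at different receivers are disjoint. Adding over these blocks shows that the cost is at least

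$$\frac{(m-L)q}{K}\ge1-\frac{(L+1)q}{K}\ge1-4\sqrt{L/K}.\qquad∎$$

## IV. Gaussian IC

We now connect covers with the channel (1). Terms written $\mathcal O(1)$ are bounded independently of $\rho$ and of the block length. We need the following form of [1, Lemma 1].

**Lemma 1.** *For $u_j\ge0$,*

$$\log\Big|I+\sum_j\rho^{u_j}H_{ji}H_{ji}^H\Big|=\Big(M\sum_ju_j-D\min_ju_j\Big)\log\rho+\mathcal O(1).$$

*Proof.* By the Cauchy–Binet formula, the determinant is a sum of weighted Gram determinants over sets of columns. A term is positive exactly when its set has at most $N$ columns. The largest exponent is obtained by omitting $D\le M$ columns of the weakest user. ∎

**Theorem 4.**

*(a) Suppose that each measure of a cover is supported on $0$ and at most $L-1$ other points. Then an $L$-part scheme gives user $j$ a GDOF of at least $M-D\|\mu_j\|$.*

*(b) Suppose that codes achieve sum GDOF $d$ along a sequence $\rho\to\infty$. Then there is a cover with $d\le KM-D\sum_j\|\mu_j\|$. If the codes are $L$-part schemes, this cover is $L$-simple.*

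*Consequently $d_\Sigma=d_\Sigma^{(K)}=KM-DP^*$. In the partially asymmetric case, $d_{sym}=d_\Sigma/K$.*

*Proof.*

**1) Achievability.** This is multi-layer superposition as in [1], [7], with the layers placed according to the cover.

*a) Codebook generation and encoding.* Let $\mu_j$ have masses $x_{jl}\ge0$ at $0=z_{j1}<\dots<z_{jl_j}$, where $l_j\le L$. Put $z_{j,l_j+1}=1$.

We may assume that $x_{jl}\le z_{j,l+1}-z_{jl}$. To arrange this, move any excess up to $z_{j,l+1}$, in increasing order of $l$, and discard it on reaching 1. An interval in (3) loses mass only if it contains $z_{jl}$ but not $z_{j,l+1}$. In that case put $u'=z_{jl}-\delta_{ji}$. The value $F_i(u')$ is unchanged, and after the move

$$F_i(u)\ge F_i(u')+z_{j,l+1}-z_{jl}\ge u.$$

Part $l$ of user $j$ uses a Gaussian codebook with covariance $L^{-1}\rho^{z_{j,l+1}-1}I$. Its rate is $(r_{jl}\log\rho-C)^+$, where $C$ is a large constant and

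$$r_{jl}=M(z_{j,l+1}-z_{jl})-Dx_{jl}\ge0.$$

Note that $\sum_lr_{jl}=M-D\|\mu_j\|$.

*b) Decoding.* Receiver $i$ jointly decodes all parts with $z_{jl}\ge\delta_{ji}$ and treats the others as noise. The decoded parts include all of its own.

*c) Error analysis.* Let $v_j$ be the distance from $\delta_{ji}$ up to the first point $z_{jl}\ge\delta_{ji}$, the point 1 included. The undecoded parts of user $j$, if any, arrive with largest exponent $v_j$. Also $v_i=0$.

Fix a nonempty set of decoded parts with positive rates. Let $u_j$ be the largest received exponent of a part of user $j$ in this set, with $u_j=v_j$ if there is none. By Lemma 1, the multiple-access bound for the set is

$$\Big(M\sum_j(u_j-v_j)-D\min_ju_j\Big)\log\rho+\mathcal O(1).$$

The sum of the $r_{jl}$ over the set is at most

$$M\sum_j(u_j-v_j)-D\sum_j\mu_j\big([\delta_{ji},\delta_{ji}+u_j)\big).$$

Since $\min_ju_j\le\beta_i$, condition (3) shows that the last sum is at least $\min_ju_j$. All the multiple-access bounds therefore hold for large $C$.

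**2) Converse.** Let $X_j$ be the codeword of user $j$, of length $n$. For random codes, all information quantities are conditioned on the codebooks. We use noisy copies of the inputs as side information, following [3], [13]. With independent standard Gaussian noises $\tilde N_j$, define

$$S_j(z)=\rho^{(1-z)/2}X_j+\tilde N_j,\qquad I_j(z)=I(X_j;S_j(z)).$$

Adding independent noise cannot increase mutual information or decrease differential entropy. Hence, for $0<\sigma\le\sigma'$,

$$0\le I(X_j;X_j+\sigma\tilde N_j)-I(X_j;X_j+\sigma'\tilde N_j)\le nM\log(\sigma'^2/\sigma^2).\tag{13}$$

So $I_j(z)/(n\log\rho)$ is nonincreasing and $M$-Lipschitz on $[0,1]$. By the power constraint, it is at most $M/\log\rho$ at $z=1$.

Pass to uniformly convergent subsequences, first in $n$ and then in $\rho$. Call the limit $\phi_j$ the *profile* of user $j$. It satisfies $\phi_j(1)=0$. Let $\mu_j$ have the nonnegative density $(M+\phi_j')/D$.

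Fix $i$ and $u\le\beta_i$. Write $X$ for the tuple of all codewords and $Y_i$ for the received sequence. Give receiver $i$ the signals $S_j(\delta_{ji}+u)$ for all $j$. The difference

$$Y_i-\rho^{u/2}\sum_jH_{ji}S_j(\delta_{ji}+u)$$

is Gaussian noise with covariance $I+\rho^u\sum_jH_{ji}H_{ji}^H$ per symbol. Therefore

$$I(X;Y_i)\le\sum_jI_j(\delta_{ji}+u)+nNu\log\rho+n\mathcal O(1).\tag{14}$$

For a lower bound, write

$$I(X;Y_i)=I(X_i;Y_i)+I\big((X_j)_{j\ne i};Y_i\mid X_i\big).$$

By Fano's inequality, the first term is at least $nR_i-o(n)\ge I_i(0)-o(n)$.

For the second term, subtract the contribution of $X_i$ and apply a left inverse of $[H_{ji}]_{j\ne i}$. Then add independent noise to make the noise covariance $cI$, for a constant $c\ge1$. This gives separate observations of the $K-1$ interferers. By (13),

$$I(X;Y_i)\ge\sum_jI_j(\delta_{ji})-n\mathcal O(1)-o(n).\tag{15}$$

Combining (14) and (15) gives

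$$\sum_j\big(\phi_j(\delta_{ji})-\phi_j(\delta_{ji}+u)\big)\le Nu.$$

Since $KM-N=D$, this is exactly (3).

Next give receiver $j$ the other codewords and $S_j(0)$. Fano's inequality yields

$$nR_j\le I_j(0)+n\log|I+H_{jj}H_{jj}^H|+o(n).$$

Hence $d\le\sum_j\phi_j(0)=KM-D\sum_j\|\mu_j\|$.

**3) Converse for $L$ parts.** Fix $\rho$ and one user. For a set $A$ of its parts, let $R(A)$ and $Q_A$ be the sums of their rates and covariances. Put

$$f_z(A)=\frac1T\log|I+\rho^{1-z}Q_A|.$$

This is the rank function of a Gaussian multiple-access channel, so it is nondecreasing and submodular in $A$. We claim that

$$\lim_{n\to\infty}\frac{I_j(z)}n=\min_A\big\{R(A^c)+f_z(A)\big\}.\tag{16}$$

Formulas of this type appear in [10], [14]. We include a proof.

The upper bound follows by revealing the parts in $A^c$ and applying the Gaussian maximum entropy bound.

For the lower bound we use Edmonds' polymatroid theorem [15]. It states that the minimum in (16) equals the maximum of $\sum_lR_l'$ subject to $0\le R_l'\le R_l$ and $R'(A)\le f_z(A)$ for all $A$. Take a maximizer and $\eta>0$. Reveal all of part $l$ except for a submessage of rate $(R_l'-\eta)^+$. The remaining subcodebooks are independent Gaussian codebooks with rates inside the multiple-access region. They can be decoded from $S_j(z)$, so $I_j(z)\ge n(\sum_lR_l'-L\eta)-o(n)$. This proves (16).

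We next show that the minimizers are nested, by the argument of [16]. Put $\Theta_z(A)=f_z(A)-R(A)$. Its minimizers are those of (16), and by submodularity they are closed under union. Let $A$ be a minimizer at $z$ and $B$ a minimizer at $z'>z$. Then

$$\Theta_{z'}(A\cup B)-\Theta_{z'}(B)\le\Theta_{z'}(A)-\Theta_{z'}(A\cap B)\le\Theta_z(A)-\Theta_z(A\cap B)\le0.$$

The middle step holds because $|\rho^{z-1}I+Q_A|/|\rho^{z-1}I+Q_{A\cap B}|$ is nonincreasing in $z$. So the largest minimizer grows with $z$.

Let $b_l$ be the infimum of the $z\in[0,1]$ at which the largest minimizer has at least $l$ elements, with $b_l=1$ if there are none. On $(0,b_1)$ the minimizer is empty, and (16) is constant. On each $(b_l,b_{l+1})$ the minimizer is fixed. There (16) is convex in $z$, being a constant plus terms $\frac1T\log(1+\rho^{1-z}\nu)$ with $\nu\ge0$.

Pass to a subsequence in $\rho$ along which the breakpoints converge. Both properties pass to $\phi_j$. The density of $\mu_j$ therefore equals $M/D$ on the initial interval and is nondecreasing on the others. The cover is $L$-simple.

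The last assertions follow by applying (a) to an optimal cover supported on the points $\delta_{ji}$. In the partially asymmetric case we take this cover to be symmetric. ∎

### A. Case of nearly equally spaced exponents

**Theorem 5.** *Let $K\ge3$ and $(K-1)M\le N<KM$. For a partially asymmetric GIC with generic matrices and exponents in $\mathcal U_K$,*

$$d_{sym}=M-D\Big(2^{1-K}\alpha_{K-1}+\sum_{t=1}^{K-2}2^{-t-1}\min_{1\le k\le K-1-t}(\alpha_k-\alpha_{k+t})\Big).$$

*This function has at least $2^{K-3}$ affine pieces. It is achieved with $K$ parts per message, while*

$$d_\Sigma^{(K-1)}<Kd_{sym}.$$

*Proof.* The formula, the number of pieces and achievability follow from Theorems 1 and 4. If $d_\Sigma^{(K-1)}$ were equal to $d_\Sigma$, Theorem 4(b) would give a $(K-1)$-simple optimal cover. This contradicts Theorem 1(b). ∎

For $K=3$, the center of $\mathcal U_3$ is $(\alpha_1,\alpha_2)=(0.9,0.6)$. Theorem 5 thus proves that Gaussian HK coding can fail in the model of [1]. It also shows that a $K$-user formula written with minima and maxima of affine terms, as in [1], needs exponentially many terms.

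### B. Case of $K=3$

**Theorem 6.** *Let $2M\le N<3M$ and $1>\alpha_1>\alpha_2>0$, with generic matrices. The 3-user partially asymmetric GIC has $d_{sym}=M-(3M-N)p$, with $p$ given by (10). Two parts suffice if $\alpha_2\le\frac12$.*

*Proof.* Combine Theorems 2 and 4. ∎

The formula in [1, Theorem 4] is what results from keeping only the first three terms of (10). The fourth term is strictly the largest exactly when

$$\max\{4\alpha_2/3,\ 2-2\alpha_2\}<\alpha_1<1.$$

This is the open triangle with vertices $(\frac45,\frac35)$, $(1,\frac12)$ and $(1,\frac34)$. For example, with $M=1$, $N=2$ and exponents $(0.9,0.6)$, the formula in [1] gives $0.8$, and the true GDOF is $0.775$.

The discrepancy arises when the part rates are eliminated. The bounds on $R_{c1}+2R_{c2}$ and $3R_{c1}+2R_{c2}$ in [1, (11e), (11i)], together with the bound on the private rate, give a bound on $4R$. That bound is missing from [1, (12)]. We do not examine the results of [1] for $\alpha_1>1$.

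### C. Case of a limited number of parts

**Theorem 7.** *Let $(K-1)M\le N<KM$ and $D=KM-N$, with generic matrices.*

*(a) For $L\ge4$, every partially asymmetric GIC satisfies*

$$d_\Sigma-d_\Sigma^{(L)}\le\frac{2D\ln(L-1)}{L-1}.$$

*(b) For $L\ge1$ and every $K\ge30L+18$ divisible by 3, some partially asymmetric GIC satisfies*

$$d_\Sigma-d_\Sigma^{(L)}\ge\frac D{40L+20}.$$

*(c) For $1\le L\le K$, some GIC of the form (1) satisfies*

$$d_\Sigma^{(K)}\ge KM-3D\sqrt{L/K},\qquad d_\Sigma^{(L)}\le N+4D\sqrt{L/K}.$$

*Proof.* Parts (b) and (c) follow from Theorems 3 and 4. For (a), Theorems 3(a) and 4, together with (2), bound the loss by

$$D\Big(\min\Big\{1,\frac{P^*}{(1-\epsilon)^2}\Big\}-P^*\Big)\le D\big(1-(1-\epsilon)^2\big)\le2\epsilon D.\qquad∎$$

### D. Further interpretation of the GDOF

Theorem 1(b) says something about all codes, including lattice codes and other non-Gaussian constructions. On $\mathcal U_K$, the profiles of any GDOF-optimal code sequence form an optimal cover. At least half of the users must then carry information at the full slope $M$ on $K$ separate bands of levels. They must leave positive unused mass between every two consecutive bands. A non-Gaussian codebook could build these bands into its constellation, but it cannot avoid them.

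The last part is worth very little in this example. At $\alpha^*$, the mass $x_1=2^{1-K}g$ can be replaced by mass $2x_1$ at $\delta_2$. So $K-1$ parts lose at most $D2^{1-K}g$ per user. Theorem 7(b) uses a different channel to obtain a loss of order $1/L$.

Cyclic symmetry is essential for Theorem 7(a). By (2), the whole range between zero forcing and interference-free operation has width $D$. In Theorem 7(c), schemes with $o(K)$ parts stay at the bottom of this range, while $K$ parts approach the top.

## V. Conclusion

For generic MIMO GICs with $(K-1)M\le N<KM$ and cross links no stronger than the direct links, $K$ Gaussian message parts achieve the sum GDOF. This number cannot be reduced for any $K\ge3$, even in the partially asymmetric model of [1]. The same analysis corrects the 3-user GDOF formula for $\alpha_1<1$ and shows that its $K$-user counterpart has exponentially many pieces.

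In the partially asymmetric model, a number of parts independent of $K$ gives any prescribed accuracy. In the general model it does not. Our upper and lower bounds on the worst cyclic loss with $L$ parts differ by a factor of order $\ln L$, and we have not closed this gap.
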